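# A Short Proof of Selection Consistency for Heterogeneous Covariate Effects under Corrected Conditions

Claude

*Autonomous unpublished manuscript*

**Abstract:** Luo, Zhang and Sun estimate subject-specific covariate effects by combining an adaptive group Lasso with a second-difference penalty. They state an error bound and a selection consistency theorem. We first show, in two lines, that both statements hold as printed, but vacuously: their eigenvalue condition cannot be met with two or more covariates. We then give a short proof of the same conclusions under conditions that can be met. The proof uses one completed square and the inequalities of Markov and Chebyshev. We assume a bounded fixed design, errors of bounded variance, an invertible penalized Gram matrix and, for selection, a lower bound on the signals and rate conditions. Our requirement on the adaptive weights is stronger than the printed one. An example shows that its exponent cannot be improved, and that both conclusions fail under the printed rates once the impossible condition is relaxed.

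**Keywords:** heterogeneity; adaptive group Lasso; selection consistency; strong convexity

## 1. Introduction

In genomic studies, the effect of a gene may drift with a clinical trait such as age. Luo, Zhang and Sun [1] model this by ordering the subjects according to the trait and giving each subject a separate coefficient vector. A group penalty removes irrelevant genes, and a penalty adapted from the spline-lasso [2] smooths the remaining effects. Their Theorem 1 bounds the estimation error. Their Theorem 2, which we regard as the main result, states that exactly the relevant covariates are selected with probability tending to one.

The usual route to such a result is to solve the problem on the true support and then verify the optimality conditions outside it [3–5]. Recent work on a related longitudinal model also takes this route [6]. The proof in [1], the only one we know for this estimator, transforms the data by a matrix square root, derives a formula for the restricted residual, and bounds four events with the help of a tail lemma from [3].

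We work directly with the estimator. One comparison of objective values shows that its residual has norm $O_p(\sqrt N)$, where $N$ is the sample size. Because each block of the design is diagonal, this single bound excludes all irrelevant covariates at once. A variance calculation then shows that no relevant covariate is lost.

The ingredients have precedents. Sharpening the basic inequality by strong convexity is standard; see Proposition 3.2 of [7]. The way we bound the two penalties appears in [1] and, earlier, in Hebiri and van de Geer [8]. Excluding variables by locating the residual is the principle of safe screening [9,10], and related arguments bound the false positives of the adaptive Lasso [11]. Comparison with a ridge-type estimator on the true support is used by Zou and Zhang [12]. Our contribution is to combine them into a short proof for this model and to correct the hypotheses.

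The correction matters for the scope of our results. The printed theorems are true only because their hypotheses are contradictory (Proposition 1). Removing the contradiction while keeping the printed rates makes them false (Proposition 2). Our Theorems 1 and 2 therefore keep the conclusions in full but strengthen the condition on the weights.

Section 2 gives the model and the results, Section 3 the example, and Section 4 a discussion. The remaining proofs are in Appendixes A–D. The whole proof of selection consistency consists of Proposition 1(a), Lemma A1 and Appendix B.

## 2. Materials and Methods

Consider $N\ge3$ subjects and $p$ fixed covariates, with

$$y^n=X^n\beta^{0,n}+\varepsilon^n,\qquad n=1,\dots,N.$$

Collect the $N$ coefficients of covariate $j$ in a block $\beta_j\in\mathbb R^N$, and stack the blocks in $\beta\in\mathbb R^{Np}$. Put $Z_j=\operatorname{diag}(X_j^1,\dots,X_j^N)$ and $Z=(Z_1,\dots,Z_p)$, so that $Y=Z\beta^0+\varepsilon$. Let $A$ be the $(N-2)\times N$ second-difference matrix, and let $J$ be block diagonal with $p$ blocks $A^\top A$. We write $\|\cdot\|$ for the Euclidean or operator norm, and $\|\cdot\|_{2,N}=\|\cdot\|/\sqrt N$. The estimator $\hat\beta$ of [1] minimizes

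$$F(\beta)=\frac1{2N}\|Y-Z\beta\|^2+\Pi(\beta),\qquad \Pi(\beta)=\lambda_1\sum_{j=1}^p\omega_j\|\beta_j\|+\frac{\lambda_2}2\beta^\top J\beta .$$

The tuning parameters $\lambda_1>0$ and $\lambda_2\ge0$ are deterministic sequences. The weights are $\omega_j=1/\|\tilde\beta_j\|_\infty$, where the initial estimator $\tilde\beta$ may depend on the data in any way. An infinite weight forces its block to be zero.

Let $\mathcal E_1$ index the $q\ge1$ nonzero blocks of $\beta^0$, and let $\mathcal E_0$ index the others. Define

$$\Sigma=\frac{Z^\top Z}{N}+\lambda_2J,\qquad \tau=\lambda_{\min}(\Sigma),\qquad m=\max_{j,n}|X_j^n|,\qquad \alpha_1=\min_{j\in\mathcal E_1}\|\beta_j^0\|_{2,N}.$$

For a constant $\alpha_2>0$, define

$$R=\Big\{\min_{j\in\mathcal E_1}\|\tilde\beta_j\|_\infty>\alpha_2\Big\},\qquad B=\lambda_1\sqrt q\,\alpha_2^{-1}+\lambda_2\|J\beta^0\|.$$

The subscript $\mathcal E_1$ denotes restriction to the relevant blocks. In particular, $\Sigma_{\mathcal E_1}$ is a principal submatrix of $\Sigma$. Limits are taken as $N\to\infty$.

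### 2.1. The Printed Statements

The conditions of [1] are as follows.

- **(C0)** The errors are i.i.d. and centered, with $P(|\varepsilon^n|>x)\le Ke^{-Cx^t}$ for some $t\in[1/2,1]$.
- **(C1)** $m=O(1)$.
- **(C2)** $\alpha_1=O(1)$ and $P(R)\to1$. (The text of [1] explains the first part as a lower bound on the signals.)
- **(C3)** $\tau>0$ and $\lambda_2/\tau\to0$.
- **(C4)** $\|J\beta^0\|=O(\sqrt N)$.
- **(C5)** $\max_{j\in\mathcal E_0}\|\tilde\beta_j-\xi_j\|_\infty=O_p(1/r)$ for some $r\to\infty$ and nonrandom $\xi_j$ with $\|\xi_j\|_\infty\le M$.
- **(C6)** With $M'=1/r+M$,

$$\frac{\sqrt q\log N}{\tau N^{5/4}}+\frac{\lambda_1\sqrt q}{\tau\alpha_2\sqrt N}+\frac{M'\log N\sqrt{\log(p-q)}\,(N+q/\tau)}{N^{9/4}\lambda_1}\to0,\qquad \frac{2m^2\sqrt q\,BM'}{\tau\lambda_1N^{3/2}}\le1 .$$

Theorem 1 of [1] assumes (C0)–(C4) and

$$\max_j\|\tilde\beta_j\|_\infty=o\Big(\frac{N^{3/4}\lambda_1}{\log N\sqrt{\log p}}\Big).\tag{1}$$

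It concludes that, with probability tending to one,

$$\|\hat\beta-\beta^0\|_{2,N}\le\frac{4\lambda_1\sqrt q\,\alpha_2^{-1}+2\lambda_2\|J\beta^0\|}{\tau\sqrt N}.\tag{2}$$

Theorem 2 of [1] assumes (C0)–(C6) and concludes that

$$P\big(\{j:\hat\beta_j\ne0\}=\mathcal E_1\big)\to1.\tag{3}$$

Both statements presuppose $p\ge2$, since (1) divides by $\sqrt{\log p}$ and (C6) contains $\log(p-q)$.

**Proposition 1.** *For every design:*

*(a) $\tau\le m^2/N$;*

*(b) if $p\ge2$, then $\tau\le16\lambda_2$;*

*(c) if $\tau>0$, then $p\le N/2$.*

*By (b), Condition (C3) is never satisfied when $p\ge2$. Hence Theorems 1 and 2 of [1] hold vacuously.*

**Proof.** (a) Take a unit vector $v$ whose first block is constant and whose other blocks vanish. Then $Jv=0$, so $\tau\le\|Zv\|^2/N\le m^2/N$.

(b) The $N\times Np$ matrix $Z$ annihilates some unit vector $v$. Since $\|A\|\le1+2+1$, we get $\tau\le\lambda_2v^\top Jv\le16\lambda_2$.

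(c) The matrix $Z$ has $N$ rows and must be injective on the $2p$-dimensional kernel of $J$. □

### 2.2. Statistical Properties

We now give conditions that can be satisfied.

- **(H0)** The errors are i.i.d. and centered, with variance $\sigma^2=O(1)$.
- **(H1)** $m=O(1)$.
- **(H2)** $P(R)\to1$.
- **(H3)** $\tau>0$.

These weaken (C0)–(C3). In particular, no exponential tail bound is needed.

**Theorem 1.** *Assume (H0)–(H3) and $\max_j\|\tilde\beta_j\|_\infty=o_p(\sqrt N\lambda_1)$. Then (2) holds with probability tending to one, even with the constant $4$ replaced by $3$.*

The proof is in Appendix A. Under these assumptions $\sqrt N\lambda_1\to\infty$, so by Proposition 1(a) the bound (2) does not tend to zero. A bound that can tend to zero, for smaller $\lambda_1$, is part of the next theorem. It uses three further conditions.

- **(H4)** $\liminf\alpha_1>0$.
- **(H5)** $B/(\tau\sqrt N)\to0$ and $q/(\tau N^2)\to0$.
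- **(H6)** $\max_{j\in\mathcal E_0}\|\tilde\beta_j\|_\infty=o_p(\sqrt N\lambda_1)$.

Condition (H4) is the lower bound intended in (C2). Condition (H5) weakens the printed rates. Its first limit follows by multiplying the rates in (C3) and (C4) and adding the second term of (C6). Its second limit follows from the first term of (C6) and Proposition 1(a), because

$$\frac q{\tau N^2}\le\Big(\frac{\sqrt q}{\tau N^{5/4}}\Big)^2\frac{m^2}{\sqrt N}.$$

Condition (H6) is the one we strengthen. It replaces (C5) and the rest of (C6), and under (C5) it holds whenever $1/r+M=o(\sqrt N\lambda_1)$. Together with (H1) and (H5), it requires the initial estimator to tend to zero on the irrelevant blocks.

**Theorem 2.** *Under (H0)–(H6), the selection consistency (3) holds. Moreover,*

$$\|\hat\beta-\beta^0\|_{2,N}\le\frac B{\tau\sqrt N}+O_p\Big(\frac1N\sqrt{\operatorname{tr}\Sigma_{\mathcal E_1}^{-1}}\Big).\tag{4}$$

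The proof is in Appendix B. By (4), estimation is also consistent if $\operatorname{tr}\Sigma_{\mathcal E_1}^{-1}=o(N^2)$.

By Proposition 1(c), the assumption $\tau>0$ excludes the case $p>N$ that motivates [1]. The following extension, proved in Appendix C, covers that case.

**Corollary 1.** *Theorem 2 remains true if $\tau$ is replaced in (H3), (H5) and (4) by $\tau_1=\lambda_{\min}(\Sigma_{\mathcal E_1})$. The minimizer is then unique with probability tending to one, and $p$ is restricted only through (H1) and (H6).*

## 3. An Example

This example shows that our conditions can be met and that the printed rates cannot be kept. Let $p=3$ and $q=1$, with standard normal errors. Let the rows $X^n$ cycle through

$$(1,1,1),\quad(1,-1,-1),\quad(-1,1,-1),\quad(-1,-1,1).$$

When $4$ divides $N$, the covariates are standardized and orthogonal. Fix $a\in(1/2,3/4)$ and a sequence $\kappa\in(0,1]$, and set

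$$\beta_1^0=\tilde\beta_1=(n/N)_{n\le N},\qquad\tilde\beta_2=\tilde\beta_3=(\kappa,\dots,\kappa)^\top,\qquad\lambda_1=N^{-a},\qquad\lambda_2=N^{-1}.$$

**Proposition 2.** *The example satisfies (H0)–(H5). It also satisfies (1) and (C0)–(C6), except that $\lambda_2/\tau$ is bounded rather than tending to zero. Furthermore:*

*(a) the probability that (2) holds tends to zero;*

*(b) the probability of correct selection tends to one if $\kappa/(\sqrt N\lambda_1)\to0$, and to zero if $\kappa/(\sqrt N\lambda_1)\to\infty$.*

The proof is in Appendix D. Taking $\kappa=1$ and $a$ close to $1/2$ shows that $\sqrt N\lambda_1$ cannot be replaced by $N^\gamma\lambda_1$ with $\gamma>1/2$, either in Theorem 1 or in (H6).

Consistent estimation is possible in the same design. Increasing $\lambda_2$ preserves (H0)–(H5), because $J\beta^0=0$. For each $N$, the trace $\operatorname{tr}\Sigma_{\mathcal E_1}^{-1}=N\operatorname{tr}(I+N\lambda_2A^\top A)^{-1}$ decreases to $2N$ as $\lambda_2\to\infty$. Thus (4) tends to zero if $\kappa=o(\sqrt N\lambda_1)$ and $\lambda_2$ grows fast enough.

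## 4. Discussion

The proof is short because the design blocks are diagonal. For any residual $e$, the bound $\|Z_je\|\le m\|e\|$ holds for all $j$ at once. There is therefore no need for a union bound over irrelevant covariates, an exponential inequality, or a formula for the residual.

The differences from the printed rates have two sources. Equations (A4) and (A22) of [1] treat $\|\varepsilon\|$ as being of order $N^{1/4}$ up to logarithms, whereas its order is $N^{1/2}$. Also, Equation (A15) of [1] allows a zero block to have a score of norm up to $\sqrt N\lambda_1\omega_j$, whereas optimality allows only $\lambda_1\omega_j$.

These points concern the theory and not the numerical studies in [1]. Our results do not cover tuning by cross-validation.

## Appendix A

Throughout the appendixes, $u=\hat\beta-\beta^0$ and $\hat e=Y-Z\hat\beta=\varepsilon-Zu$. Under (H0), Markov's inequality gives $\|\varepsilon\|=O_p(\sqrt N)$.

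**Lemma A1.** *If $\tau>0$, then on $R$,*

$$\frac{\|\hat e\|^2}N+\tau\Big(\|u\|-\frac B\tau\Big)^2\le\frac{\|\varepsilon\|^2}N+\frac{B^2}\tau.\tag{A1}$$

**Proof.** The function $F$ is $\tau$-strongly convex, so $F(\hat\beta)+\frac\tau2\|u\|^2\le F(\beta^0)$. On $R$, the triangle inequality, $J\succeq0$ and the Cauchy–Schwarz inequality give

$$\Pi(\beta^0)-\Pi(\hat\beta)\le\frac{\lambda_1}{\alpha_2}\sum_{j\in\mathcal E_1}\|u_j\|-\lambda_2u^\top J\beta^0\le B\|u\|.$$

Hence $\|\hat e\|^2/N+\tau\|u\|^2\le\|\varepsilon\|^2/N+2B\|u\|$. Completing the square gives (A1). □

**Proof of Theorem 1.** Drop the first term of (A1), take square roots, and use $\sqrt{N\tau}\le m$. On $R$, this gives

$$\|u\|\le\frac{2B}\tau+\frac{\|\varepsilon\|}{\sqrt{N\tau}}\le\frac1\tau\Big(2B+\frac{m\|\varepsilon\|}N\Big).$$

Condition (H2) and the assumption on $\tilde\beta$ imply $\alpha_2=o(\sqrt N\lambda_1)$. So $m\|\varepsilon\|/N=O_p(N^{-1/2})$ is at most $\lambda_1\sqrt q/\alpha_2$ with probability tending to one. Dividing by $\sqrt N$ gives the claim. □

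## Appendix B

**Proof of Theorem 2.** The optimality condition for a block with finite weight is

$$\frac1NZ_j\hat e=\lambda_2A^\top A\hat\beta_j+\lambda_1\omega_js_j,\tag{A2}$$

where $\|s_j\|\le1$, and $s_j=\hat\beta_j/\|\hat\beta_j\|$ if $\hat\beta_j\ne0$.

*Step 1: no irrelevant covariate is selected.* By (H5) and Proposition 1(a), $B^2/\tau=o(N\tau)=o(1)$. So (A1) and (H2) give $\|\hat e\|=O_p(\sqrt N)$.

If $\hat\beta_j\ne0$, the inner product of (A2) with $s_j$ gives $\lambda_1\omega_j\le m\|\hat e\|/N$, since $A^\top A\succeq0$. Equivalently,

$$N\lambda_1\le m\|\hat e\|\,\|\tilde\beta_j\|_\infty .$$

By (H6), the maximum of the right-hand side over $j\in\mathcal E_0$ is $o_p(N\lambda_1)$. Hence, with probability tending to one, $R$ holds and $\hat\beta_j=0$ for all $j\in\mathcal E_0$. Call this event $G$.

*Step 2: no relevant covariate is lost.* On $G$, the equations (A2) for $j\in\mathcal E_1$ read

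$$\Sigma_{\mathcal E_1}u_{\mathcal E_1}=\frac1NZ_{\mathcal E_1}^\top\varepsilon-g,\qquad g_j=\lambda_1\omega_js_j+\lambda_2A^\top A\beta_j^0,\qquad\|g\|\le B.$$

Define the centered random vector $\zeta=\Sigma_{\mathcal E_1}^{-1}Z_{\mathcal E_1}^\top\varepsilon/N$. Since $\Sigma_{\mathcal E_1}\succeq\tau I$ and $\Sigma_{\mathcal E_1}\succeq Z_{\mathcal E_1}^\top Z_{\mathcal E_1}/N$,

$$\|u_{\mathcal E_1}-\zeta\|\le\frac B\tau\ \text{ on }G,\qquad\operatorname{Cov}(\zeta)\preceq\frac{\sigma^2}N\Sigma_{\mathcal E_1}^{-1}\preceq\frac{\sigma^2}{N\tau}I.\tag{A3}$$

For $j\in\mathcal E_1$, let $v_j=\beta_j^0/\|\beta_j^0\|$. If $G$ holds and $\hat\beta_j=0$, then $u_j=-\beta_j^0$. For large $N$, (A3), (H4) and (H5) then give

$$|v_j^\top\zeta_j|\ge\sqrt N\alpha_1-B/\tau\ge\sqrt N\alpha_1/2.$$

By Chebyshev's inequality, the probability that this happens for some $j\in\mathcal E_1$ is at most $4q\sigma^2/(\tau N^2\alpha_1^2)$, which tends to zero. This proves (3).

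Finally, (A3) gives $\|u\|\le B/\tau+\|\zeta\|$ on $G$, and $E\|\zeta\|^2\le\sigma^2\operatorname{tr}\Sigma_{\mathcal E_1}^{-1}/N$. This proves (4). □

## Appendix C

**Proof of Corollary 1.** For this extension we use a restricted minimizer, as in [3–5]. Let $b$ minimize $F$ subject to $b_j=0$ for $j\in\mathcal E_0$. It is unique because $\tau_1>0$. Put $e=Y-Zb$.

Apply Proposition 1(a) and Lemma A1 to the model containing only the relevant covariates. As in Step 1, they give $\|e\|=O_p(\sqrt N)$. By (H6), with probability tending to one, $\lambda_1\omega_j>m\|e\|/N$ for all $j\in\mathcal E_0$.

Now bound the quadratic part of $F$ below by its tangent plane at $b$. Its gradient in block $j\in\mathcal E_0$ is $-Z_je/N$. The relevant blocks, together with their group penalties, contribute a nonnegative amount by the optimality of $b$. Thus

$$F(\beta)\ge F(b)+\sum_{j\in\mathcal E_0}\Big(\lambda_1\omega_j-\frac{m\|e\|}N\Big)\|\beta_j\|.$$

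So, with probability tending to one, every minimizer vanishes on $\mathcal E_0$ and equals $b$. Step 2 involves only $\Sigma_{\mathcal E_1}$ and applies with $\tau_1$ in place of $\tau$. □

## Appendix D

**Proof of Proposition 2.** *The conditions.* We first show that $\tau$ is of exact order $1/N$. For a window $W$ of eight consecutive subjects and vectors $v^n\in\mathbb R^3$, put

$$Q_W(v)=\sum_{n\in W}(X^nv^n)^2+\sum_{n:\ n,\,n+2\in W}\|v^n-2v^{n+1}+v^{n+2}\|^2.$$

If $Q_W(v)=0$, then $v^n=h+nk$ on $W$ for some $h,k\in\mathbb R^3$. Comparing subjects $n$ and $n+4$ gives $X^nk=X^nh=0$ for four consecutive rows. These rows span $\mathbb R^3$, so $h=k=0$.

Up to translation there are only four forms $Q_W$. Hence $Q_W(v)\ge c\sum_{n\in W}\|v^n\|^2$ for an absolute constant $c>0$. Summing over all windows gives $8Nv^\top\Sigma v\ge c\|v\|^2$ for $N\ge8$. With Proposition 1(a), we obtain $c/(8N)\le\tau\le1/N$. In particular, $\lambda_2/\tau$ is bounded.

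We have $m=1$, $\alpha_1\to1/\sqrt3$ and $J\beta^0=0$. Take $\alpha_2=1/2$, $\xi_j=\tilde\beta_j$, $M=1$ and $r=N$. The four expressions in (C6) have orders

$$N^{-1/4}\log N,\qquad N^{1/2-a},\qquad N^{a-5/4}\log N,\qquad N^{-1/2},$$

and all tend to zero. Condition (1) holds because $a<3/4$. The two expressions in (H5) have orders $N^{1/2-a}$ and $N^{-1}$. The other conditions are immediate.

*Part (a).* Put $D=A^\top A$, so that $\|D\|\le16$ and $D\beta_1^0=0$. Each $Z_j$ satisfies $Z_j^2=I$, and $\|Z\|=\sqrt3$. Equation (A2) with $j=1$ gives

$$\|Z_1\hat e-Du_1\|\le N\lambda_1=o(\sqrt N).\tag{A4}$$

Hence $\|\varepsilon\|\le\|\hat e\|+\|Zu\|\le(16+\sqrt3)\|u\|+o(\sqrt N)$. Since $\|\varepsilon\|/\sqrt N\to1$ in probability, $\|u\|_{2,N}\ge1/18$ with probability tending to one. The right-hand side of (2) is $O(N^{1/2-a})$, which tends to zero.

*Part (b).* The first assertion follows from Theorem 2. For the second, suppose that $\hat\beta_2=\hat\beta_3=0$. Equation (A2) with $j=2$ gives $\|\hat e\|\le N\lambda_1/\kappa$, and then (A4) gives $\|Du_1\|\le2N\lambda_1/\kappa$. Since $Z_1\varepsilon=Z_1\hat e+u_1$,

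$$\|DZ_1\varepsilon\|\le18N\lambda_1/\kappa=o(\sqrt N).\tag{A5}$$

On the other hand, the interior rows of $D$ have nonzero entries $(1,-4,6,-4,1)$. So the coordinates of $DZ_1\varepsilon$ with indices $3,8,13,\dots$, up to $N-2$, are $\lfloor N/5\rfloor$ independent centered normal variables of variance $70$. By the law of large numbers, the probability of (A5) tends to zero. □
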